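\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\J}{\mathcal J}
\newcommand{\Ham}{\mathcal H}

\title[Optimal controls for cylindrical stable noise]{Existence and non-existence of optimal controls for systems driven by cylindrical stable L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Stochastic optimal control, cylindrical stable L\'evy processes, Hamilton--Jacobi--Bellman equations, closed loop equation, strong solutions}

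\begin{document}

\begin{abstract}
We ask whether the Hilbert space control problem of Bondi, Gozzi, Priola and Zabczyk, driven by cylindrical $\alpha$-stable noise with $1<\alpha<2$, has an optimal control adapted to the noise. If the noise coefficients are bounded away from zero, this is so for all bounded continuous costs and bounded Lipschitz nonlinearities if and only if $\alpha\ge 4/3$. For $\eta$-H\"older running costs the condition becomes $\eta\ge 2-3\alpha/2$. Below this threshold we construct costs for which the infimum is attained on a suitable stochastic basis, but by no non-anticipating function of the noise and of independent randomness. Except possibly for the case of equality, the threshold is the same for decaying noise coefficients, provided the smoothing exponent $\gamma$ of the Ornstein--Uhlenbeck semigroup is at most $7/8$.
\end{abstract}

\maketitle
\tableofcontents

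\section{Introduction}

Consider, in a separable Hilbert space $H$, the controlled equation
\begin{equation}\label{state}
dX_s=(AX_s+F(X_s))\,ds+a_s\,ds+dZ_s,\quad s\in[t,T],\qquad X_t=x,
\end{equation}
and the cost
\begin{equation}\label{cost}
J(t,x,a)=\E\bigg[\int_t^T\Big(g(X_s^{t,x,a})+\frac12|a_s|^2\Big)ds+h(X_T^{t,x,a})\bigg].
\end{equation}
The noise $Z=\sum_n\beta_nZ^ne_n$ is cylindrical $\alpha$-stable, $\alpha\in(1,2)$, and $Ae_n=-\gamma_ne_n$. The map $F$ is bounded and Lipschitz, $g$ and $h$ are bounded and continuous, and the controls are predictable with $|a_s|\le R$. An exponent $\gamma\in[1/\alpha,1)$ limits the decay of $(\beta_n)$, see Hypothesis \ref{hyp}. One can take $\gamma=1/\alpha$ exactly when $\inf_n\beta_n>0$.

Bondi, Gozzi, Priola and Zabczyk \cite{BGPZ} proved that the associated Hamilton--Jacobi--Bellman (HJB) equation has a unique mild solution $u$, with a H\"older continuous gradient. Their theory is the same for all $\alpha\in(1,2)$. Its purpose is a sufficient condition for optimality, namely
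\begin{equation}\label{feedback}
a_s=b(s,X_s^{t,x,a}),\qquad b(s,x):=-\Pi\big(Du(T-s,x)\big),
\end{equation}
where $\Pi$ is the projection onto the closed ball of radius $R$. The stochastic basis is fixed in advance and may be the one generated by $Z$. This leads to our question: \emph{can a controller who observes the noise attain the infimum of $J$?}

For nondegenerate Wiener noise in finite dimensions the answer is always yes, because every bounded feedback yields a strong solution \cite{Ver}. For stable noise the answer changes at $\alpha=4/3$. Let $g$ be $\eta$-H\"older continuous, $\eta\in[0,1)$, where $\eta=0$ means merely continuous. We obtain two main results.

Theorem \ref{exist} states that the optimal control exists, is unique and is adapted to the noise if $\gamma=1/\alpha$ and $\eta\ge2-3\alpha/2$. For general $\gamma$ the same holds if
\begin{equation}\label{range}
\eta>2-\frac{3\alpha}2\qquad\text{and}\qquad 4\gamma+\frac{2-4\eta}{\alpha}<5 .
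\end{equation}
When $\gamma\le7/8$, the second inequality follows from the first.

Theorem \ref{nonexist} treats $0\le\eta<2-3\alpha/2$. For $F=0$ and arbitrary admissible $A$, $(\beta_n)$, $R$, $T$, it provides costs $g,h$ for which no control adapted to the noise is optimal, whatever the initial state and the initial time $t<T$. Independent randomization does not help. Nevertheless an optimal control, with the same value, exists on another stochastic basis. Thus a phenomenon like Tsirelson's \cite{Ts} occurs in an autonomous problem with additive nondegenerate noise and a strictly convex control cost.

Both results concern the closed loop equation obtained by inserting \eqref{feedback} in \eqref{state}. In $\R^d$, equations with stable noise and bounded $\theta$-H\"older drift are strongly well posed if $\theta>1-\alpha/2$ \cite{Pr}, and on the line boundedness suffices \cite{TTW}. The Hilbert space version in \cite{SXX} assumes $\sum\beta_n^\alpha<\infty$, which excludes $\beta_n\equiv1$. For Wiener noise see \cite{DF} and the recent papers \cite{ABOS,ABGS}. As in \cite{ABGS}, we split the drift into a Lipschitz part and a small part, and we work in the scale of spaces defined by $A$. In place of stochastic sewing we use an energy estimate, which also reaches the critical exponent. For decaying $\beta_n$ the structure of the feedback matters. If $\alpha=3/2$ and $\gamma=7/8$, for instance, \cite{BGPZ} provides only H\"older exponents below $1/7$, while $1-\alpha/2=1/4$. We show that $b$ is more regular in a weaker norm.

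The closest counterexamples known to us are the following. Hess-Childs and Rowan \cite{HR} disprove pathwise uniqueness for time-dependent divergence-free drifts and Brownian or fractional noise, and they raise the stable case as a problem. Cox and Robinson \cite{CR} find equations without strong solutions in a problem where a degenerate diffusion coefficient is controlled. A counterexample with a general drift would not answer our question, since an unsaturated optimal feedback is a \emph{gradient}, and gradient fields tend to bring trajectories together. We overcome this by using many coordinates. The idea comes from isotropic Brownian flows, where potential fields separate points only in high dimension \cite{LJ,BH,LR}.

\begin{remark}
We do not decide the case $\eta=2-3\alpha/2$ when $\inf\beta_n=0$. We also do not know whether the second inequality in \eqref{range} is needed in general. It can be dropped if the constraint is inactive, that is, if $|Du|\le R$.
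\end{remark}

\section{Preliminary material}

\subsection{The noise and the Ornstein--Uhlenbeck semigroup}

Let $(Z^n)_n$ be independent real L\'evy processes with $\E e^{i\xi Z_t^n}=e^{-t|\xi|^\alpha}$, $\alpha\in(1,2)$. They are adapted to a stochastic basis $(\Omega,\F,(\F_t),\PP)$ with the usual conditions, and their increments after time $t$ are jointly independent of $\F_t$. Their completed natural filtration is $(\F_t^Z)$. Throughout we make the assumptions of \cite{BGPZ}.

\begin{hypothesis}\label{hyp}
$A$ is self-adjoint and $Ae_n=-\gamma_ne_n$ for an orthonormal basis $(e_n)$, with $0<\gamma_n\to\infty$. Moreover $\sum_n\beta_n^\alpha/\gamma_n<\infty$, and $\beta_n\ge\bar C\gamma_n^{1/\alpha-\gamma}$ for some $\bar C>0$ and $\gamma\in[1/\alpha,1)$.
\end{hypothesis}

We set
\[
\kappa=\gamma-1/\alpha\in[0,1/2).
\]
For $\rho\in\R$, let $H_\rho$ be the Hilbert space with norm $|x|_\rho^2=\sum_n\gamma_n^{2\rho}\langle x,e_n\rangle^2$. Then $|e^{tA}x|_{\rho'}\le Ct^{\rho-\rho'}|x|_\rho$ for $\rho\le\rho'$. The supremum norm is $\|\cdot\|_0$. The usual H\"older spaces are $C_b^{0,\theta}$ and $C_b^{1,\theta}$, with seminorm $[\cdot]_\theta$, and $C_b^{0,0}=C_b$. For a separable Hilbert space $K$, $\theta\in[0,1)$ and $\Phi\in C_b(H;K)$ we also put
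\[
[\Phi]_{\theta,\kappa}=\sup_{x\in H,\ 0\ne v\in H_\kappa}\frac{|\Phi(x+v)-\Phi(x)|_K}{|v|_\kappa^\theta},\qquad
\|\Phi\|_{\theta,\kappa}=\|\Phi\|_0+[\Phi]_{\theta,\kappa}.
\]

The convolution $Z_A(t,s)=\int_t^se^{(s-r)A}dZ_r$ is $H$-valued and stochastically continuous in $s$ \cite{PZ}, and we take an $(\F^Z_s)$-predictable version. The Ornstein--Uhlenbeck (OU) semigroup is $P_t\Phi(x)=\E\,\Phi(e^{tA}x+Z_A(0,t))$. The coordinates of $Z_A(0,t)$ are independent stable variables with scales
$c_n(t)=\beta_n\big((1-e^{-\alpha\gamma_nt})/(\alpha\gamma_n)\big)^{1/\alpha}$.
By the derivative formula of \cite[Theorem 4.14]{PZ}, for $\phi\in C_b(H)$ and $t>0$ we have $P_t\phi\in C^1_b(H)$ and
\[
|\langle DP_t\phi(x),w\rangle|^2\le C\|\phi\|_0^2\sum_n\frac{e^{-2\gamma_nt}}{c_n(t)^2}\langle w,e_n\rangle^2 .
\]
Now $e^{-\gamma_nt}/c_n(t)=\beta_n^{-1}\big(\alpha\gamma_n/(e^{\alpha\gamma_nt}-1)\big)^{1/\alpha}\le C\min\{\gamma_n^\kappa t^{-1/\alpha},t^{-\gamma}\}$. Hence
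\begin{equation}\label{grad}
|\langle DP_t\phi(x),w\rangle|\le C\|\phi\|_0\min\{t^{-1/\alpha}|w|_\kappa,\ t^{-\gamma}|w|\}.
\end{equation}
The next estimates are of a familiar type, cf.\ \cite{LuR}.

\begin{lemma}\label{smooth}
Let $\theta\in[0,1)$, $\rho\le\kappa$ and $\Phi\in C_b(H;K)$ with $[\Phi]_{\theta,\kappa}\le1$. For $t>0$ the map $P_t\Phi$ is Fr\'echet differentiable, and for $x,v\in H$, $w\in H\cap H_\rho$,
\begin{align}
|DP_t\Phi(x)w|_K&\le Ct^{\frac\theta\alpha-\gamma+\rho}|w|_\rho,\label{s1}\\
|(DP_t\Phi(x+v)-DP_t\Phi(x))w|_K&\le Ct^{\frac\theta\alpha-\gamma+\rho}|w|_\rho\min\{1,\,t^{-\frac1\alpha}|v|_\kappa,\,t^{-\gamma}|v|\}.\label{s2}
\end{align}
\end{lemma}

\begin{proof}
It suffices to treat $K=\R$. The general case, including differentiability, follows by testing against unit vectors of $K$, since the constants are uniform. Put $\ell=t^{1/\alpha}$. From $P_t\Phi(\cdot+v)-P_t\Phi=P_t[\Phi(\cdot+e^{tA}v)-\Phi]$ and \eqref{grad},
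\[
|(DP_t\Phi(x+v)-DP_t\Phi(x))w|\le C\ell^{-1}|v|_\kappa^\theta|w|_\kappa .
\]
If $|w|_\kappa=\ell$, the mean value theorem gives
$|DP_t\Phi(x)w|\le|P_t\Phi(x+w)-P_t\Phi(x)|+C\ell^\theta\le C\ell^\theta$.
This is \eqref{s1} for $\rho=\kappa$. For general $\rho$ write
\[
DP_t\Phi(\cdot)w=P_{t/2}\Psi,\qquad \Psi=DP_{t/2}\Phi(\cdot)\,e^{tA/2}w .
\]
The case just proved yields $\|\Psi\|_0\le Ct^{(\theta-1)/\alpha}\,t^{\rho-\kappa}|w|_\rho$, hence \eqref{s1}. Applying \eqref{grad} to $\Psi$ gives \eqref{s2}.
\end{proof}

\subsection{The State Equation}

Given $(t,x)$, let $O_s=e^{(s-t)A}x+Z_A(t,s)$. If $c$ is a bounded predictable $H$-valued process, the \emph{process with drift $c$} is
\[
X_s=O_s+U_s,\qquad U_s=\int_t^se^{(s-r)A}c_r\,dr .
\]
With constants depending only on $T$ and on the bound for $c$,
\begin{equation}\label{U}
|U_s|_{1/2}\le C,\qquad |U_s-U_r|\le C|s-r|^{1/2}.
\end{equation}
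Let $\mathcal U$ be the set of predictable controls with $|a_s|\le R$. By \cite[Lemma 2.2]{BGPZ}, for $a\in\mathcal U$ equation \eqref{state} has a unique mild solution $X^{t,x,a}$. It is the process with drift $F(X^{t,x,a})+a$.

\begin{lemma}\label{dynkin}
Let $X$ have drift $c$, and let $t\le s\le q\le T$. For $\Phi\in C_b(H;K)$,
\begin{equation}\label{dyn1}
\E[\Phi(X_q)\,|\,\F_s]=P_{q-s}\Phi(X_s)+\E\Big[\int_s^qDP_{q-r}\Phi(X_r)c_r\,dr\,\Big|\,\F_s\Big].
\end{equation}
Furthermore, let $w(r,\cdot)=P_r\phi+\int_0^rP_{r-r'}f(r',\cdot)\,dr'$, where $\phi\in C_b(H)$ and $f$ is Borel, continuous in $x$, with $\|f(r,\cdot)\|_0\le Cr^{-\gamma}$. Then
\begin{equation}\label{dyn2}
w(q-s,X_s)=\E\Big[\phi(X_q)+\int_s^q\big(f(q-r,X_r)-\langle Dw(q-r,X_r),c_r\rangle\big)dr\,\Big|\,\F_s\Big].
\end{equation}
\end{lemma}

\begin{proof}
We may take $K=\R$. The variables $\Xi_r=e^{(q-r)A}X_r+Z_A(r,q)$ satisfy $\Xi_r=\Xi_s+\int_s^re^{(q-r')A}c_{r'}dr'$ and $\Xi_q=X_q$. For $\Phi\in C_b^1(H)$ the chain rule gives
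\[
\Phi(X_q)=\Phi(\Xi_s)+\int_s^q\langle D\Phi(\Xi_r),e^{(q-r)A}c_r\rangle dr .
\]
Since $Z_A(r,q)$ is independent of $\F_r$, conditioning yields \eqref{dyn1}. For $\Phi\in C_b(H)$, apply this to $P_\epsilon\Phi$ and let $\epsilon\to0$. The limit is justified by \eqref{grad} and by the continuity in time of $P_r\Phi(x)$ and of its directional derivatives \cite[Lemma 4.1]{BGPZ}. To obtain \eqref{dyn2}, apply \eqref{dyn1} to $\phi$ at time $q$ and to $f(q-r,\cdot)$ at time $r$, integrate in $r$, and use Fubini's theorem.
\end{proof}

\section{The Control Problem and the optimal feedback}

Let $V(t,x)=\inf_{a\in\mathcal U}J(t,x,a)$ and
\[
\Ham(x,p)=g(x)+\langle F(x),p\rangle+\mathfrak h(p),\qquad \mathfrak h(p)=\min_{|\lambda|\le R}\Big(\langle\lambda,p\rangle+\frac12|\lambda|^2\Big).
\]
The minimum is attained at $\lambda=-\Pi(p)$. By \cite[Theorems 4.2 and 4.3]{BGPZ}, the equation
\begin{equation}\label{hjb}
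u(t,\cdot)=P_th+\int_0^tP_{t-s}\big[\Ham(\cdot,Du(s,\cdot))\big]ds
\end{equation}
has a unique solution in the space $C^1_\gamma(H)$ of bounded continuous functions with $u(t,\cdot)\in C^1_b(H)$ for $t>0$ and $\sup_tt^\gamma\|Du(t,\cdot)\|_0<\infty$. Moreover $Du(t,\cdot)$ is H\"older continuous on $H$ for $t>0$.

We call $a\in\mathcal U$ \emph{noise-adapted} if it is $(\F^Z_s)$-predictable. More generally, we call it \emph{randomized} if it is predictable for the completion of $(\G\vee\F^Z_s)_s$, for some $\sigma$-field $\G$ independent of $(Z^n)_n$. Controls that agree $ds\otimes\PP$-a.e.\ on $[t,T]$ are identified.

The next lemma rests on the fundamental formula announced in \cite{BGPZ}. We include its short proof.

\begin{lemma}\label{verif}
On every stochastic basis, $V(t,x)=u(T-t,x)$, and there is a minimizing sequence of noise-adapted controls. For $a\in\mathcal U$,
\begin{equation}\label{gap}
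\frac12\,\E\int_t^T|a_s-b(s,X_s^{t,x,a})|^2ds\le J(t,x,a)-V(t,x),
\end{equation}
and $a$ is optimal if and only if \eqref{feedback} holds a.e.
\end{lemma}

\begin{proof}
Write $X=X^{t,x,a}$ and $p_s=Du(T-s,X_s)$. Formula \eqref{dyn2} with $w=u$ gives
\[
J(t,x,a)-u(T-t,x)=\E\int_t^T\Big(\frac12|a_s|^2+\langle a_s,p_s\rangle-\mathfrak h(p_s)\Big)ds .
\]
The integrand is at least $\frac12|a_s-b(s,X_s)|^2$ by strong convexity, and at most $(R+|p_s|)|a_s-b(s,X_s)|$. It remains to find noise-adapted controls for which the right-hand side tends to zero. Define recursively, on intervals of length $1/n$,
\[
a^n_s=b\big(s,O_s+U^n_{(s-1/n)\vee t}\big),\qquad U^n=X^{t,x,a^n}-O .
\]
By \eqref{U} and the uniform continuity of $b(s,\cdot)$, we have $a_s^n-b(s,X_s^{t,x,a^n})\to0$ for $s<T$. Since $\|Du(T-s,\cdot)\|_0\le C(T-s)^{-\gamma}$, dominated convergence applies.
\end{proof}

\section{Existence of optimal controls}

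We first measure the regularity of the feedback in the scale $(H_\rho)$.

\begin{lemma}\label{reg}
Let $g\in C_b^{0,\eta}(H)$, $\eta\in[0,1)$, and put $\sigma=1-\gamma+\eta/\alpha$. Let $\rho\in[0,\kappa]$ and $\theta\in(0,1)$ satisfy $\theta\le\alpha(\sigma+\rho)$. For every $t_0>0$ there is $C$ such that
\begin{equation}\label{regDu}
|Du(t,x+v)-Du(t,x)|_{-\rho}\le C|v|_\kappa^\theta,\qquad t\in[t_0,T],\ x\in H,\ v\in H_\kappa .
\end{equation}
If in addition $\rho<\sigma$, the same estimate holds for $\Pi(Du)$.
\end{lemma}

\begin{proof}
Let $f_t=\Ham(\cdot,Du(t,\cdot))$. Suppose that for some $\eta'\in[0,\eta]$
\begin{equation}\label{boot}
\sup_{t\in[t_0,T]}\|f_t\|_{\eta',\kappa}<\infty\quad\text{for every }t_0>0 .
\end{equation}
This is true for $\eta'=0$. Put $\sigma'=1-\gamma+\eta'/\alpha$ and restart \eqref{hjb} at time $t_0/2$:
\begin{equation}\label{restart}
u(t,\cdot)=P_{t-t_0/2}\,u(t_0/2,\cdot)+\int_{t_0/2}^tP_{t-s}f_s\,ds .
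\end{equation}
By \eqref{s2} and duality, the left side of \eqref{regDu} is at most
\[
C\min\{1,|v|_\kappa\}+C\int_0^T\tau^{\sigma'+\rho-1}\min\{1,\tau^{-1/\alpha}|v|_\kappa\}\,d\tau .
\]
For $\theta\in(0,1)$ we have
\begin{equation}\label{scaling}
\int_0^\infty\tau^{\theta/\alpha-1}\min\{1,\tau^{-1/\alpha}r\}\,d\tau=C_\theta\, r^\theta .
\end{equation}
So \eqref{regDu} holds whenever $\theta\le\alpha(\sigma'+\rho)$. Use this with $\rho=0$, together with $|v|\le C|v|_\kappa$ and
\[
|\Ham(x,p)-\Ham(y,p')|\le|g(x)-g(y)|+C|p||x-y|+C|p-p'| .
\]
It follows that \eqref{boot} holds with $\min\{\eta,\eta'+\alpha(1-\gamma)\}$ in place of $\eta'$. After finitely many steps we reach $\eta'=\eta$, which proves \eqref{regDu}.

If $\rho<\sigma$, then \eqref{restart} and \eqref{s1}, with index $-\rho$, give
$|Du(t,x)|_\rho\le C+C\int_0^T\tau^{\sigma-\rho-1}d\tau\le C$ for $t\ge t_0$.
Now $\Pi(p)=\varphi(|p|^2)p$, where $\varphi(r)=\min\{1,R/\sqrt r\}$ is Lipschitz. Since $|p|^2-|p'|^2=\langle p+p',p-p'\rangle$,
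\[
|\Pi(p)-\Pi(p')|_{-\rho}\le\big(1+C|p'|_{-\rho}\,|p+p'|_\rho\big)|p-p'|_{-\rho}.
\]
This proves the last assertion.
\end{proof}

\begin{lemma}\label{split}
Let $\theta\in(0,1)$, and let $B\in C_b(H;K)$ be uniformly continuous with $[B]_{\theta,\kappa}\le1$. For every $\ell>0$ we can write $B=B^0+B^1$ with continuous $K$-valued maps such that
\[
\|B^0\|_0\le C\ell^\theta,\qquad[B^0]_{\theta,\kappa}\le C,\qquad|B^1(x+v)-B^1(x)|_K\le C\ell^{\theta-1}|v|_\kappa ,
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
The Hilbert norm $\|v\|_N^2=\sum_n(\gamma_n\wedge N)^{2\kappa}\langle v,e_n\rangle^2$ is equivalent to $|v|$ and does not exceed $|v|_\kappa$. For large $N$,
\[
\|v\|_N\le\ell\quad\Longrightarrow\quad|B(x+v)-B(x)|_K\le2\ell^\theta .
\]
This is clear if $\kappa=0$. If $\kappa>0$, split $v=v'+v''$ with $|v'|_\kappa\le\ell$ and $|v''|\le N^{-\kappa}\ell$, and use uniform continuity.

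Take a maximal $\ell$-separated subset of $(H,\|\cdot\|_N)$. Subdividing segments shows that $B$ is $4\ell^{\theta-1}$-Lipschitz on this set. By Kirszbraun's theorem the restriction has an extension $B^1:H\to K$ with the same constant. Then $B^0=B-B^1$ satisfies $\|B^0\|_0\le6\ell^\theta$. The bound for $[B^0]_{\theta,\kappa}$ follows by treating $|v|_\kappa\le\ell$ and $|v|_\kappa>\ell$ separately.
\end{proof}

The following stability result is the main step.

\begin{theorem}\label{stab}
Let $0\le\rho<\frac12-\kappa$ and $\theta\in(0,1)$. Assume that either $\theta>1-\frac\alpha2$, or $\theta=1-\frac\alpha2$ and $\kappa=\rho=0$. Let $t<T'\le T$, and let $B:[t,T']\times H\to H$ be bounded and Borel, with each $B(s,\cdot)$ uniformly continuous and
\[
|B(s,x+v)-B(s,x)|_{-\rho}\le C|v|_\kappa^\theta,\qquad s\in[t,T'],\ x\in H,\ v\in H_\kappa .
\]
Let $X^n,Y^n$ start from the same $(t,x)$, with uniformly bounded drifts $c^n,\tilde c^n$ such that
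\[
\E\int_t^{T'}\big(|c^n_s-B(s,X^n_s)|+|\tilde c^n_s-B(s,Y^n_s)|\big)ds\to0 .
\]
Then $\E|X^n_s-Y^n_s|^2\to0$ for every $s\in[t,T']$.
\end{theorem}

\begin{proof}
We drop the index $n$; all constants are independent of it. Let $K=H_{-\rho}$, with inner product $(\cdot,\cdot)$. Put
\[
\Delta=X-Y,\qquad\delta_s\Phi=\Phi(X_s)-\Phi(Y_s),\qquad m(s)=\E|\Delta_s|_\kappa^2,
\]
and $\varepsilon(s)=\E|c_s-B(s,X_s)|+\E|\tilde c_s-B(s,Y_s)|$. By \eqref{U}, $\Delta$ is bounded in $H_{1/2}\subset H_\kappa$. Define
\[
\Theta(s)=\sup\big\{|\E(\delta_s\Phi,\Delta_s)|:\ \Phi\in C_b(H;K),\ \|\Phi\|_{\theta,\kappa}\le1\big\}.
\]
This function is bounded. It is lower semicontinuous by stochastic continuity, hence Borel. The noise cancels in $\Delta$, so the energy identity, obtained coordinate by coordinate, gives
\begin{equation}\label{energy}
\frac12\E|\Delta_r|_{-\rho}^2+\int_t^r\E|\Delta_s|^2_{\frac12-\rho}ds=\int_t^r\E(c_s-\tilde c_s,\Delta_s)ds\le C\int_t^r(\Theta+\varepsilon)\,ds .
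\end{equation}

\emph{Step 1: an identity.} Fix $q\in(t,T']$ and $\Phi$ with $\|\Phi\|_{\theta,\kappa}\le1$, and let $f_s=e^{(q-s)A}P_{q-s}\Phi$. Insert $\Delta_q=\int_t^qe^{(q-s)A}(c_s-\tilde c_s)ds$ in $\E(\delta_q\Phi,\Delta_q)$ and condition on $\F_s$ by \eqref{dyn1}. In the resulting double integral use
$\int_t^re^{(q-s)A}(c_s-\tilde c_s)ds=e^{(q-r)A}\Delta_r$.
Since $e^{rA}$ is self-adjoint on $K$, we get
\begin{equation}\label{ident}
\E(\delta_q\Phi,\Delta_q)=\int_t^q\E\Big[(\delta_sf_s,c_s-\tilde c_s)+\big(Df_s(X_s)c_s-Df_s(Y_s)\tilde c_s,\Delta_s\big)\Big]ds .
\end{equation}

\emph{Step 2: the integrand.} Fix $s<q$ and write $\tau=q-s$, $\ell=\tau^{1/\alpha}$, $f=f_s$, $B=B(s,\cdot)$. Up to an error $C\tau^{-\gamma}\varepsilon(s)$, the integrand in \eqref{ident} equals
\begin{equation}\label{two}
\E(\delta_sf,\delta_sB)+\E\big(\delta_s(Df\,B),\Delta_s\big).
\end{equation}
Let $p=2(1-\theta)/\alpha\le1$ and $\bar\gamma=\max\{\gamma,\gamma+\rho-\theta/\alpha\}$. Since $\gamma+\rho-\theta/\alpha=\kappa+\rho+p/2$, we have $\bar\gamma<1$. Apply Lemma \ref{smooth} with the indices $-\rho$, $0$ and $\kappa$. It shows that $Df$ is continuous from $H$ into $\mathcal L(K)$ and that
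\begin{gather}
\|Df(x)\|_{\mathcal L(K)}\le C\tau^{-\bar\gamma},\qquad\|Df(x+v)-Df(x)\|_{\mathcal L(K)}\le C\tau^{-\bar\gamma}\ell^{-\theta}|v|_\kappa^\theta,\label{f1}\\
\|Df(x+v)-Df(x)\|_{\mathcal L(H,K)}\le C\tau^{-\gamma}|v|_\kappa^\theta,\label{f2}\\
|Df(x)v|_K\le C\ell^{\theta-1}|v|_\kappa,\qquad|f(x+v)-f(x)-Df(x)v|_K\le C\ell^{\theta-2}|v|_\kappa^2.\label{f3}
\end{gather}
By \eqref{f2} and the first bound in \eqref{f1}, $\|Df\,B\|_{\theta,\kappa}\le C\tau^{-\bar\gamma}$. So the second term in \eqref{two} is at most $C\tau^{-\bar\gamma}\Theta(s)$ in absolute value.

For the first term, split $B=B^0+B^1$ by Lemma \ref{split} and set $\Psi(x)=Df(x)^*B^0(x)$, the adjoint being taken in $K$. By \eqref{f1}, $\|\Psi\|_{\theta,\kappa}\le C\tau^{-\bar\gamma}$. Write
\[
(\delta_sf,\delta_sB)=(\delta_sf,\delta_sB^1)+(\delta_sf,B^0(X_s))-(\delta_sf,B^0(Y_s)).
\]
Replace $\delta_sf$ by $Df(X_s)\Delta_s$ in the second summand, and by $Df(Y_s)\Delta_s$ in the third. Then \eqref{f3} gives
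\[
|(\delta_sf,\delta_sB)-(\delta_s\Psi,\Delta_s)|\le C\ell^{2\theta-2}|\Delta_s|_\kappa^2=C\tau^{-p}|\Delta_s|_\kappa^2 .
\]
As $(\delta_sf,\delta_sB)$ is also bounded, we conclude that
\[
|\E(\delta_sf,\delta_sB)|\le C\tau^{-\bar\gamma}\Theta(s)+C\min\{1,\tau^{-p}m(s)\}.
\]

\emph{Step 3: conclusion.} Taking the supremum over $\Phi$ in \eqref{ident},
\[
\Theta(q)\le C\int_t^q\Big[(q-s)^{-\bar\gamma}(\Theta(s)+\varepsilon(s))+\min\{1,(q-s)^{-p}m(s)\}\Big]ds .
\]
Multiply by $e^{-\lambda q}$ and integrate over $[t,r]$. For a large fixed $\lambda$, the term containing $\Theta$ on the right is absorbed. Combining the result with \eqref{energy},
\[
\frac12\E|\Delta_r|_{-\rho}^2+\int_t^r\E|\Delta_s|^2_{\frac12-\rho}ds\le C\int_t^r\big(\varepsilon(s)+\omega(m(s))\big)ds,\quad\omega(m):=\int_0^T\min\{1,\tau^{-p}m\}d\tau .
\]
If $p<1$, then $\omega(m)\le Cm$. Since $\kappa<\frac12-\rho$, we have $C|v|_\kappa^2\le|v|^2_{1/2-\rho}+C'|v|_{-\rho}^2$, and Gronwall's lemma applies. If $p=1$, then $\kappa=\rho=0$ and $\omega(m)=m(1+\log(T/m))$ for $m\le T$. Thus $\int_{0+}dm/\omega(m)=\infty$, and the Bihari--Osgood lemma applies. In both cases $\E|\Delta_r|_{-\rho}^2\to0$ as $n\to\infty$. Interpolation with the bound in $H_{1/2}$ completes the proof.
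\end{proof}

\begin{theorem}\label{exist}
Assume Hypothesis \ref{hyp}. Let $F$ be bounded and Lipschitz, $h\in C_b(H)$, and $g\in C_b^{0,\eta}(H)$ with $\eta\in[0,1)$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $\gamma=1/\alpha$ and $\eta\ge2-3\alpha/2$;
\item[(ii)] condition \eqref{range};
\item[(iii)] $\eta>2-3\alpha/2$ and $|Du|\le R$ on $(0,T]\times H$.
\end{enumerate}
Then, on every stochastic basis and for every $(t,x)\in[0,T)\times H$, there is a unique optimal control. It is noise-adapted, and every minimizing sequence converges to it in $L^2((t,T)\times\Omega;H)$.
\end{theorem}

\begin{proof}
Let $\sigma$ be as in Lemma \ref{reg} and $\rho_0=\frac1\alpha-\frac12-\sigma$, so that $\alpha(\sigma+\rho_0)=1-\frac\alpha2$. One checks that $\rho_0<\frac12-\kappa$ always holds, and that
\[
\rho_0<\kappa\iff\eta>2-\frac{3\alpha}2,\qquad\rho_0<\sigma\iff4\gamma+\frac{2-4\eta}\alpha<5 .
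\]
In case (i) we have $\rho_0\le0=\kappa$, and we take $\rho=0$ and $\theta=1-\alpha/2$. In cases (ii) and (iii) we take $\rho=0$ if $\rho_0<0$, and $\rho$ slightly larger than $\rho_0$ otherwise. We then take $\theta$ slightly larger than $1-\alpha/2$. In case (iii) the condition $\rho<\sigma$ is not needed, because $\Pi(Du)=Du$. In every case Lemma \ref{reg} shows that $B=F+b$ satisfies the assumptions of Theorem \ref{stab} on $[t,T']$, for all $T'<T$.

Let $(a^n)$ be a minimizing sequence and $X^n=X^{t,x,a^n}$. By \eqref{gap}, $a^n-b(\cdot,X^n)\to0$ in $L^2$. Theorem \ref{stab}, applied to arbitrary pairs of subsequences, shows that $(X^n_s)_n$ is Cauchy in probability for every $s<T$. Since $b$ is bounded and continuous in $x$, the sequence $(a^n)$ converges in $L^2$ to some $a\in\mathcal U$. By Gronwall's lemma $J(t,x,\cdot)$ is continuous for this convergence, so $a$ is optimal.

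Interlacing two minimizing sequences shows that all of them have the same limit. In particular the optimal control is unique. It is noise-adapted because one minimizing sequence is, by Lemma \ref{verif}.
\end{proof}

\section{Non-existence of optimal controls}

In this section $\alpha<4/3$, $0\le\eta<2-3\alpha/2$ and $F=0$. We fix $d=30$, a value we have not tried to optimize. We identify the span of $e_1,\dots,e_d$ with $\R^d$ and denote by $\pi$ the orthogonal projection onto it.

The process $\bar Z=(\beta_jZ^j)_{j\le d}$ has a symmetric L\'evy measure $\nu$, with $\nu(|z|>r)=Cr^{-\alpha}$. Its symbol and generator are
\[
\psi(\xi)=\int(1-\cos\langle\xi,z\rangle)\,\nu(dz)=\sum_{j\le d}|\beta_j\xi_j|^\alpha,
\]
\[
Lf(x)=\int\big(f(x+z)-f(x)-Df(x)z\big)\nu(dz).
\]
It\^o's formula extends by mollification to $f\in C_b^{1,\vartheta}$ when $1+\vartheta>\alpha$, see \cite{Pr}. We write $G_\lambda=(\lambda-L)^{-1}$. For given $x,y\in\R^d$ we put
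\[
\J f(z)=f(x+z)-f(x)-f(y+z)+f(y),
\]
and $\|\cdot\|_\nu$ denotes the norm of $L^2(\nu)$.

Let $(\omega_k)_{k\in\mathbb Z}$ be a sequence of period $N=2^d$ that runs through the unit vectors $\{\pm d^{-1/2}\}^d$. All of them have the same symbol $\psi_0$. For $M\ge2$ and $0<\mu<2(2-\frac{3\alpha}2-\eta)$, to be chosen below, set
\[
\theta=1-\frac{\alpha+\mu}2,\qquad\xi_k=M^k\omega_k,\qquad W(x)=\psi_0^{1/2}\sum_{k\ge1}M^{-k(1+\theta)}\cos\langle\xi_k,x\rangle .
\]
Then $\mu<1$ and $\eta<1+\theta-\alpha<\theta<1$. The lacunary series $W$ belongs to $C_b^{1,\theta}(\R^d)$. Put $b_0=-DW$.

The next lemma says that, for two nearby points, the differences $\J G_\lambda b_0$ are spread over many directions.

\begin{lemma}\label{rank}
One can choose $M$, $\mu$ and $c_0>0$ with the following property. For every $\lambda\ge1$ there is $r_\lambda>0$ such that, if $0<r=|x-y|\le r_\lambda$ and $|e|=1$, then
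\[
\|\J G_\lambda b_0\|_\nu\ge2c_0\,r^{1-\mu/2},\qquad\|\langle\J G_\lambda b_0,e\rangle\|_\nu\le c_0\,r^{1-\mu/2}.
\]
\end{lemma}

\begin{proof}
With $\varphi_k=\langle\xi_k,x+y\rangle/2$, we have $\J G_\lambda b_0=\sum_{k\ge1}p_kf_k\,\omega_k$, where
\[
f_k(z)=\frac{\cos(\varphi_k+\langle\xi_k,z\rangle)-\cos\varphi_k}{\psi(\xi_k)^{1/2}},\qquad
p_k=\frac{2\psi(\xi_k)}{\lambda+\psi(\xi_k)}\,M^{-k(1-\frac\mu2)}\sin\frac{\langle\xi_k,x-y\rangle}2 .
\]
From $\int\sin^2\langle\xi,z\rangle\,\nu(dz)=\psi(2\xi)/2$ and the symmetry of $\nu$,
\[
\|f_k\|_\nu^2=(2-2^{\alpha-1})\cos^2\varphi_k+2^{\alpha-1}\sin^2\varphi_k\in[0.74,\,1.26],
\]
because $1<\alpha<4/3$. For $k<l$, with $C$ independent of $M$,
\[
\Big|\int f_kf_l\,d\nu\Big|\le CM^{-\frac\alpha2(k+l)}\int M^k|z|\min\{1,M^l|z|\}\,\nu(dz)\le CM^{-(l-k)(1-\frac\alpha2)}.
\]
Fix $M$ so large that the absolute off-diagonal row sums of this Gram matrix are at most $0.07$. Its spectrum then lies in $[2/3,4/3]$, so
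\begin{equation}\label{riesz}
\|\J G_\lambda b_0\|_\nu^2\ge\frac23\sum_kp_k^2,\qquad\|\langle\J G_\lambda b_0,e\rangle\|_\nu^2\le\frac43\sum_kp_k^2\langle\omega_k,e\rangle^2 .
\end{equation}

Let $r\le1/M$, let $n$ satisfy $M^nr\le1<M^{n+1}r$, and put $q=M^\mu$. For $|s|\le1$ we have $0.91s^2\le4\sin^2(s/2)\le s^2$. Hence, for some $k_\lambda$ independent of $x,y$,
\[
p_k^2\le q^k\langle\omega_k,x-y\rangle^2\quad(1\le k\le n),\qquad p_k^2\ge0.9\,q^k\langle\omega_k,x-y\rangle^2\quad(k_\lambda\le k\le n).
\]
Moreover $\sum_{k>n}p_k^2\le8r^{2-\mu}$.

Over one period, $\langle\omega_k,x-y\rangle^2$ has mean $r^2/d$. The product $\langle\omega_k,x-y\rangle^2\langle\omega_k,e\rangle^2$ has mean at most $3r^2/d^2$, by the Cauchy--Schwarz inequality and the fourth moment bound for Rademacher sums. For any nonnegative $N$-periodic sequence $(m_k)$ with mean $\bar m$, summation over blocks of length $N$ gives
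\[
q^{-N}\,\frac{\bar m\,r^{-\mu}}{q-1}\le\sum_{k=-\infty}^nq^km_k\le q^{N+1}\,\frac{\bar m\,r^{-\mu}}{q-1}.
\]
Put $S=r^{2-\mu}/(q-1)$. Since $d=30$, \eqref{riesz} yields
\[
\|\J G_\lambda b_0\|_\nu^2\ge\frac{q^{-N}}{50}\,S-C_{\lambda,\mu}\,r^2,\qquad
\|\langle\J G_\lambda b_0,e\rangle\|_\nu^2\le\Big(\frac{q^{N+1}}{225}+11(q-1)\Big)S .
\]
Choose $\mu$ so small that $q^{-N}/50>4/210$ and the last bracket is at most $1/210$. As $r^2=o(S)$ for $r\to0$, the lemma holds with $c_0^2=1/(210(q-1))$.
\end{proof}

From now on $M$ and $\mu$ are fixed. Let $\zeta(x)=(1+|x|^2)^{-1/2}$ on $\R^d$, and let $\bar u=\epsilon_0\zeta W$, with $\epsilon_0>0$ so small that $\|D\bar u\|_0\le R$. Our costs are
\begin{equation}\label{data}
h=\bar u\circ\pi,\qquad g=\bar g\circ\pi,\qquad\bar g(x)=\frac12|D\bar u(x)|^2-\langle Ax,D\bar u(x)\rangle-L\bar u(x).
\end{equation}

\begin{lemma}\label{station}
We have $h\in C_b^1(H)$ and $g\in C_b^{0,\eta}(H)$, and the solution of \eqref{hjb} is $u(t,x)=\bar u(\pi x)$.
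\end{lemma}

\begin{proof}
Clearly $\bar u\in C_b^{1,\theta}$. The maps $\zeta(x)Ax$ and $\langle Ax,D\zeta(x)\rangle$ are bounded and Lipschitz, so the first two terms of $\bar g$ are in $C_b^{0,\theta}$. The function $L\bar u$ is bounded, and the integrands defining $L\bar u(x)$ and $L\bar u(y)$ differ by at most $C\min\{|z|^{1+\theta},|z||x-y|^\theta\}$. Since $1<\alpha<1+\theta$, this gives $L\bar u\in C_b^{0,1+\theta-\alpha}$. Hence $g\in C_b^{0,\eta}(H)$.

As $|D\bar u|\le R$, we have $\bar g+\mathfrak h(D\bar u)=-\langle A\,\cdot,D\bar u\rangle-L\bar u$. It\^o's formula for the $d$-dimensional OU process then shows that $\bar u\circ\pi$ solves \eqref{hjb}.
\end{proof}

By Lemma \ref{verif}, a control is optimal exactly when $a_s=-D\bar u(\pi X_s^{t,x,a})$ a.e. The first $d$ coordinates of the state then solve
\begin{equation}\label{loop}
dX_s=\big(AX_s-D\bar u(X_s)\big)ds+d\bar Z_s,\quad s\in[t,T],\qquad X_t=y\in\R^d .
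\end{equation}
Here $t<T$ is fixed, and from now on $\bar Z$ stands for the increments $\bar Z_s-\bar Z_t$.

\begin{lemma}\label{weak}
For each $y$, equation \eqref{loop} has a solution on some stochastic basis. The law $\mathbb Q_y$ of $(X-\bar Z,\bar Z)$ on $C([t,T];\R^d)\times D([t,T];\R^d)$ is unique and depends weakly continuously on $y$.
\end{lemma}

\begin{proof}
By \eqref{gap}, the projected states $X^n$ of a minimizing sequence solve \eqref{loop} up to a drift error that vanishes in $L^2$. The paths of $X^n-\bar Z$ are Lipschitz with constant $C(1+|y|+\|\bar Z\|_0)$, so the laws of $(X^n-\bar Z,\bar Z)$ are tight. The equation passes to any weak limit, since its drift is continuous. So does the independence of the future increments of $\bar Z$ from the past of the pair. This gives existence.

For uniqueness we use Lemma \ref{dynkin} in $\R^d$, where it holds with the same proof. Given $\phi\in C_b(\R^d)$, the linear equation
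\[
w(s,\cdot)=P_s\phi-\int_0^sP_{s-r}\langle D\bar u,Dw(r,\cdot)\rangle\,dr
\]
has a solution in $C^1_\gamma(\R^d)$, by \eqref{grad} and the contraction argument of \cite[Theorem 4.2]{BGPZ}. By \eqref{dyn2}, every solution of \eqref{loop} satisfies $\E[\phi(X_q)|\F_s]=w(q-s,X_s)$. This determines the law of $X$, and $\bar Z$ is a functional of $X$.

Finally, if $y_n\to y$, the compactness argument above shows that $(\mathbb Q_{y_n})$ is tight and that every limit point equals $\mathbb Q_y$.
\end{proof}

Although the laws are stable, two solutions driven by the same noise separate quickly, however close their starting points are.

\begin{lemma}\label{separate}
For every $x_0\in\R^d$ there are $r_0,\delta_0,C>0$ with the following property. Let $X,Y$ solve \eqref{loop} on the same basis and with the same noise, with $X_t=x_0$, $Y_t=y$ and $0<|y-x_0|<\delta\le\delta_0$. Put
\[
\tau_X=T\wedge\inf\{s\ge t:|X_s-x_0|>r_0/2\},\qquad\tau=\tau_X\wedge\inf\{s\ge t:|X_s-Y_s|\ge\delta\}.
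\]
Then $\E(\tau-t)\le C\delta^\mu$.
\end{lemma}

\begin{proof}
\emph{Step 1: resolvent estimates.} The proof of Lemma \ref{smooth} applies to the convolution semigroup of $\bar Z$, with $\kappa=\rho=0$ and $\gamma=1/\alpha$. Let $\theta'=\alpha+\theta-1=(\alpha-\mu)/2\in(0,1)$. Integrating in time and using \eqref{scaling}, we obtain for $\phi\in C_b^{0,\theta}(\R^d;\R^d)$ and $\lambda\ge1$
\begin{equation}\label{res}
\|DG_\lambda\phi\|_{C_b^{0,\theta}}\le C\lambda^{\frac1\alpha-1}[\phi]_\theta,\qquad[DG_\lambda\phi]_{\theta'}\le C[\phi]_\theta .
\end{equation}
With $r=|x-y|$, the second bound gives $|\J G_\lambda\phi(z)|\le C[\phi]_\theta\min\{|z|r^{\theta'},r|z|^{\theta'}\}$. Therefore
\begin{equation}\label{pert}
\|\J G_\lambda\phi\|_\nu\le C_1[\phi]_\theta\,r^{1-\mu/2},
\end{equation}
where $C_1$ does not depend on $\lambda$.

\emph{Step 2: a Zvonkin transformation} (cf.\ \cite{Zv,Pr}). Let $c=\epsilon_0\zeta(x_0)>0$. The drift of \eqref{loop} is
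\[
c\,b_0(x)+\big\{Ax-\epsilon_0W(x)D\zeta(x)+\epsilon_0(\zeta(x)-\zeta(x_0))b_0(x)\big\}.
\]
Let $B'$ be the expression in braces, composed with the projection onto the closed ball of centre $x_0$ and radius $r_0\le1$. Then $B=cb_0+B'$ belongs to $C_b^{0,\theta}$ and agrees with the drift on this ball. Moreover $[B']_\theta\le Cr_0^{1-\theta}$. Fix $r_0$ such that $C_1[B']_\theta\le cc_0/10$.

By \eqref{res}, for large $\lambda$ the map $f\mapsto B+(DG_\lambda f)B$ is a contraction of $C_b^{0,\theta}$. Let $f$ be its fixed point and $\chi=G_\lambda f$. Then $\chi\in C_b^{1,\theta'}$,
\[
\lambda\chi-L\chi-D\chi\,B=B,\qquad\chi=c\,G_\lambda b_0+G_\lambda(B'+D\chi\,B),
\]
and $\|D\chi\|_{C_b^{0,\theta}}\to0$ as $\lambda\to\infty$. Fix $\lambda$ such that $C_1[D\chi\,B]_\theta\le cc_0/10$ and $\|D\chi\|_0\le\epsilon_1$, where $\epsilon_1\le1/8$ is a small absolute constant specified below. Lemma \ref{rank} and \eqref{pert} give, for $0<r\le r_\lambda$ and $|e|=1$,
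\begin{equation}\label{rank2}
\|\J\chi\|_\nu\ge\frac95\,cc_0\,r^{1-\mu/2},\qquad\|\langle\J\chi,e\rangle\|_\nu\le\frac65\,cc_0\,r^{1-\mu/2}.
\end{equation}

\emph{Step 3: a submartingale.} Let $\delta_0\le\min\{r_0/2,r_\lambda\}$ and $\Gamma=X-Y+\chi(X)-\chi(Y)$. Then $\frac12|X-Y|\le|\Gamma|\le2|X-Y|$, and $X-Y$ has continuous paths. Before $\tau$ both solutions lie in the ball of Step 2. Hence, on $[t,\tau]$, It\^o's formula gives
\[
d\Gamma_s=\lambda\big(\chi(X_s)-\chi(Y_s)\big)ds+\int\J\chi(z)\,\widetilde N(ds,dz).
\]
Here $\widetilde N$ is the compensated jump measure of $\bar Z$, and $\J$ is taken at $(X_{s-},Y_{s-})$. The jumps satisfy $|\J\chi(z)|\le4\epsilon_1|\Gamma_{s-}|$.

For $v\ne0$, $e=v/|v|$ and $|j|\le4\epsilon_1|v|$, Taylor's formula gives, with an absolute constant $C_2$,
\[
\log|v+j|-\log|v|-\frac{\langle v,j\rangle}{|v|^2}\ge\frac{(1-C_2\epsilon_1)|j|^2-2\langle e,j\rangle^2}{2|v|^2}.
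\]
We choose $\epsilon_1$ so that $81(1-C_2\epsilon_1)>72$. By \eqref{rank2}, as long as $s<\tau$ and $\Gamma$ has not reached zero, the drift of $\log|\Gamma_s|$ is at least $2c_1|\Gamma_s|^{-\mu}-\lambda$, for some $c_1>0$. After decreasing $\delta_0$, it is at least $c_1|\Gamma_s|^{-\mu}$. By convexity of the exponential, the drift of $|\Gamma_s|^\mu=e^{\mu\log|\Gamma_s|}$ is at least $\mu c_1$.

For large $m$ let $\tau_m=\tau\wedge\inf\{s\ge t:|X_s-Y_s|\le1/m\}$. On $[t,\tau_m]$ we have $\frac1{2m}\le|\Gamma|\le2\delta$, and the martingale parts are square integrable. Thus
\[
\E\log|\Gamma_{\tau_m}|\ge\log|\Gamma_t|,\qquad\mu c_1\,\E(\tau_m-t)\le(2\delta)^\mu .
\]
Since $|\Gamma_{\tau_m}|\le2/m$ on $\{\tau_m<\tau\}$, the first inequality forces $\PP(\tau_m<\tau)\to0$. The second one then gives the assertion.
\end{proof}

\begin{theorem}\label{nonexist}
Assume Hypothesis \ref{hyp}. Let $1<\alpha<4/3$, $0\le\eta<2-3\alpha/2$, $R,T>0$ and $F=0$. For the costs $g\in C_b^{0,\eta}(H)$ and $h\in C_b^1(H)$ in \eqref{data}, and for every $(t,x)\in[0,T)\times H$, the following hold.
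\begin{enumerate}
\item[(i)] On every stochastic basis $V(t,x)=\bar u(\pi x)$, and on some basis this value is attained.
\item[(ii)] On no stochastic basis is a randomized control optimal. In particular, there is no optimal control if $(\F_s)$ is generated by the noise.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The value is given by Lemmas \ref{verif} and \ref{station}. Take a solution $X$ of \eqref{loop} from $x_0=\pi x$. Enlarge its basis by independent processes that supply the remaining coordinates of the noise and its increments outside $[t,T]$. Then $a_s=-D\bar u(X_{s-})$ is admissible and $\pi X^{t,x,a}=X$, so $a$ is optimal.

(ii) Suppose that a randomized control $a$, with $\sigma$-field $\G$, is optimal. Then $X=\pi X^{t,x,a}$ solves \eqref{loop} from $x_0$. We first remove the additional randomness by an argument in the spirit of \cite{Ch}. The $\sigma$-field
\[
\G'=\G\vee\F^Z_t\vee\sigma(Z^n,\ n>d)
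\]
is independent of $\bar Z$, and $X$ is adapted to the completion of $(\G'\vee\F_s^{\bar Z})_s$. If $E\in\G'$ has positive probability, then $(X,\bar Z)$ is still a solution under $\PP(\cdot|E)$ with respect to this filtration. By Lemma \ref{weak} its law is unchanged. So $(X,\bar Z)$ is independent of $\G'$, and for bounded Borel $\phi$,
\[
\phi(X_s)=\E[\phi(X_s)\,|\,\G'\vee\F_s^{\bar Z}]=\E[\phi(X_s)\,|\,\F_s^{\bar Z}].
\]
Thus $X$ is adapted to the completed filtration of $\bar Z$, and $X-\bar Z=\Xi(\bar Z)$ for a Borel map $\Xi$ from $D([t,T];\R^d)$ to $C([t,T];\R^d)$.

Let $y_n\to x_0$ with $y_n\ne x_0$, and let $(Y^n,\bar Z^{(n)})$ be solutions from $y_n$. On the same basis, $X^n=\bar Z^{(n)}+\Xi(\bar Z^{(n)})$ is a solution from $x_0$. We claim that
\[
\E\big[1\wedge\|Y^n-X^n\|_0\big]=\int1\wedge\|f-\Xi(z)\|_0\;\mathbb Q_{y_n}(df,dz)\longrightarrow0 .
\]
Indeed, all the measures $\mathbb Q_y$ have the same second marginal, and $\Xi$ is a limit in probability of continuous maps with respect to it. By Lemma \ref{weak}, the integrals therefore converge to the integral against $\mathbb Q_{x_0}$, which is zero.

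Since $X^n$ has the law of $X$, Lemma \ref{separate} gives, for $\delta\le\delta_0$ and large $n$,
\[
\E(\tau_X-t)\le C\delta^\mu+T\,\PP\big(\|X^n-Y^n\|_0\ge\delta\big).
\]
Letting $n\to\infty$ and then $\delta\to0$, we obtain $\tau_X=t$ a.s. This contradicts the right continuity of $X$.
\end{proof}

Together, the two theorems answer the question of the introduction. For $\eta\in[0,1)$ and fixed $R,T>0$, say that \emph{property $(E_\eta)$ holds} if a noise-adapted optimal control exists for every $(t,x)\in[0,T)\times H$, every bounded Lipschitz $F$, every $h\in C_b(H)$ and every $g\in C_b^{0,\eta}(H)$.

\begin{corollary}
Assume Hypothesis \ref{hyp}.
\begin{enumerate}
\item[(i)] If $\inf_n\beta_n>0$, then $(E_\eta)$ holds if and only if $\eta\ge2-3\alpha/2$. In particular, $(E_0)$ holds if and only if $\alpha\ge4/3$.
\item[(ii)] If $\gamma\le7/8$, then $(E_\eta)$ holds for $\eta>2-3\alpha/2$ and fails for $\eta<2-3\alpha/2$.
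\end{enumerate}
\end{corollary}

\begin{proof}
The negative statements follow from Theorem \ref{nonexist}. In (i), Hypothesis \ref{hyp} holds with $\gamma=1/\alpha$, so Theorem \ref{exist}(i) applies. In (ii), let $\eta>2-3\alpha/2$. If $\alpha>4/3$, then $(2-4\eta)/\alpha\le2/\alpha<3/2$. If $\alpha\le4/3$, then $(2-4\eta)/\alpha<6-6/\alpha\le3/2$. As $4\gamma\le7/2$, condition \eqref{range} holds and Theorem \ref{exist}(ii) applies.
\end{proof}

\end{document}
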